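# THE COST OF LOWER-DIMENSIONAL SUBPROBLEMS FOR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The damped Newton method of Li and Zeng solves a complementarity problem through subproblems restricted to the indices with $F_i(x)\le 0$. We determine how many such subproblems can be needed for linear complementarity problems of order $n$ with a symmetric positive definite matrix. The method itself, with its penalty line search, can take $2^{n/4}$ iterations. If unit steps are taken and every index is kept for $m$ iterations after its last use, the worst case is $(m+1)^{\Theta(n/m)}$ iterations for $m\le n/C$, where $C$ is an absolute constant. The worst case is polynomial if and only if $m=\Omega(n)$. If instead the least recently used indices are deleted to reduce the dimension by $h$, the worst case is $(n/h)^{\Theta(h)}$ for $26\le h\le n/C$. The upper bounds hold for all strongly monotone gradient mappings. The lower bounds use rational data of polynomial length.

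*Key words:* Complementarity, lower-dimensional subproblem, working set, iteration complexity.

## 1. Introduction

For a mapping $F:R^n\to R^n$, the complementarity problem NCP(F) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

Let $F$ be continuous and strongly monotone with modulus $\mu$. For every $W\subset Z_n=\{1,\dots,n\}$, the subproblem

$$x_i=0\quad(i\notin W),\qquad x_i\ge0,\quad F_i(x)\ge0,\quad x_iF_i(x)=0\quad(i\in W) \tag{1.2}$$

has a unique solution $x(W)$. Li and Zeng [15] obtain a search direction by linearizing (1.2) with the working set $J(x)=\{i\mid F_i(x)\le0\}$. They choose the step length by means of the penalty function

$$\phi_r(x)=x^T\max\{F(x),0\}+\tfrac r2\|\min\{F(x),0\}\|^2,\qquad r>1/(2\mu). \tag{1.3}$$

Their subproblems are smaller than those of the usual Newton method, but they give no bound on how many are needed.

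The question already matters for $F(x)=Mx+q$ with $M$ symmetric positive definite. The full Newton step is then $x\mapsto x(J(x))$. In the dual quadratic program, this step adds all violated constraints, deletes the slack ones and solves again. Loops of this type include chunking for support vector machines [2] and the mining of hard examples [8]. In column generation one often postpones deletion until an index has been idle for some time; see [16, Section 4.6]. If nothing is ever deleted, $n$ subproblems suffice. We ask what deletion costs.

Exponential lower bounds are known for several methods that bring in one index at a time. They include the simplex method [14], pivoting methods for positive definite complementarity problems [7] and Wolfe's method [4]; see also [5], and [1] for convex maximization. These bounds do not cover a method that brings in every violated index. For the Harker–Pang globalization of the Newton-min method, a linear lower bound is given in [6]. The closest results we know concern steps that optimize over all improving changes at once. Such steps can be exponentially many for abstract objective functions on cubes (Schurr and Szabó [18]) and for parity games (Friedmann [11]). Those examples are not convex quadratic programs, and the rules have no memory. We know of no earlier matching bounds in terms of the memory or the reduction in dimension.

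We prove three results on symmetric positive definite linear problems, with starting point $0$. Here $C$ is an absolute constant.

1. For $n=4d+3$, the method of [15] can need $2^{d+1}$ iterations, for all admissible values of its parameters (Theorem 4.1).
2. With unit steps and memory $m\le n/C$, the worst case is $(m+1)^{\Theta(n/m)}$ iterations (Theorem 5.5).
3. With unit steps and deletion of least recently used indices down to dimension $n-h$, the worst case is $(n/h)^{\Theta(h)}$ iterations for $26\le h\le n/C$ (Theorem 5.5).

Thus no sublinear memory gives a polynomial method. Moreover, the third result shows that a fixed positive power of the number $\binom nh$ of all working sets of dimension $n-h$ may have to be visited.

Section 2 states the algorithms and proves the upper bounds. Section 3 puts the subproblems in a lexicographic form, in which they can be solved by inspection. Section 4 treats the damped Newton method, and Section 5 proves the matching lower bounds.

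## 2. The Algorithms and the Upper Bounds

Write $J_k=J(x^k)$, and let $J_k=\emptyset$ for $k<0$. An index is *used* at iteration $k$ if it belongs to $J_k$.

**Algorithm 1** (memory $m\ge1$).

Initial. Take $x^0=0$, $W_0=\emptyset$, $k=0$.

Step 1. If $F(x^k)\ge0$, stop.

Step 2. Let $W_{k+1}=J_k\cup J_{k-1}\cup\dots\cup J_{k-m+1}$.

Step 3. Let $x^{k+1}=x(W_{k+1})$, increase $k$ by one and go to Step 1.

**Algorithm 2** (reduction $h$, $1\le h<n$). This is Algorithm 1 with Step 2 replaced as follows.

Step 2′. Let $W=W_k\cup J_k$. While $|W|>n-h$ and $W\ne J_k$, delete an index of $W\setminus J_k$ whose last use is earliest, breaking ties arbitrarily. Let $W_{k+1}=W$.

For affine $F$ and $m=1$, Algorithm 1 is the method of [15] with unit steps. The *number of iterations* $N$ is the value of $k$ at termination.

**Assumption (A).** $F=\nabla f$, where $f$ is continuously differentiable and strongly convex.

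**Theorem 2.1.** *Under Assumption (A), both algorithms terminate at the solution of NCP(F). For Algorithm 1,*

$$N<(m+1)\big(1+(e(m+1))^{n/m}\big),$$

*and $N\le n$ if $m\ge n$. For Algorithm 2, $N\le n+(en/h)^h$.*

*Proof.* Put $S_k=\{i\mid x_i^k>0\}$ and $V_k=\{i\mid F_i(x^k)<0\}$. The point $x(W)$ minimizes $f$ over the nonnegative vectors supported in $W$. Since $S_k\cup V_k\subset W_{k+1}$, the values $f(x^k)$ decrease strictly until $V_k=\emptyset$. The working sets are therefore distinct, and the algorithms terminate at the solution.

For $k<j\le N$, convexity gives

$$0>f(x^j)-f(x^k)\ge F(x^k)^T(x^j-x^k)=F(x^k)^Tx^j.$$

Hence

$$V_k\cap S_j\ne\emptyset\qquad(k<j\le N). \tag{2.1}$$

Consider Algorithm 1. Since $V_j\cap W_j=\emptyset$, the sets $S_k,V_k,\dots,V_{k+m}$ are pairwise disjoint. This gives $N\le n$ when $m\ge n$.

In general, divide $0,\dots,N-1$ into $\lfloor N/(m+1)\rfloor$ groups of $m+1$ consecutive integers, discarding the remainder. For the group beginning at $k$, let $V_k'$ be the smallest of $V_k,\dots,V_{k+m}$. Then $|V'_k|\le n/m$ and $V_k'\cap S_k=\emptyset$.

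We use the standard probabilistic argument for set pairs (cf. [19]). Form a random set by including each index independently with probability $1/(m+1)$. The event that it contains $V'_k$ and avoids $S_k$ has probability at least

$$(m+1)^{-n/m}(1+1/m)^{-n}\ge(e(m+1))^{-n/m}.$$

By (2.1), the events belonging to different groups are disjoint. This proves the first bound.

In Algorithm 2, $|W_{k+1}|<n-h$ implies that nothing was deleted, so $W_k\subsetneq W_{k+1}$. The working sets of size less than $n-h$ thus form an initial chain with at most $n$ members. There are at most $\sum_{i\le h}\binom ni\le(en/h)^h$ other sets. Q.E.D.

## 3. A Lexicographic Form of the Subproblems

A *system* is a list of constraints $a_i(u)\ge0$, $i\in Z_n$, where $a(u)=Au+q$, $u\in R^L$, and $A,q$ are integral. Call $W\subset Z_n$ *consistent* if its constraints have a common solution.

For consistent $W$, let $u(W)$ be the solution obtained by minimizing $|u_1|$, then $|u_2|$, and so on. Each stage minimizes an absolute value over a closed interval, so $u(W)$ exists and is unique. It is a vertex of the intersection of the feasible polyhedron with an orthant. Its encoding length is therefore polynomial in that of the system. Call $i\in W$ *essential* if $u(W\setminus\{i\})\ne u(W)$.

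The next lemma uses widely separated weights, as in layered least squares [20].

**Lemma 3.1.** *For every system there is a rational symmetric positive definite matrix $M$, of polynomial encoding length, such that $F(x)=Mx+q$ has the following properties for all consistent $W$:*

(i) *$|F_i(x(W))-a_i(u(W))|<1/4$ for all $i\in Z_n$;*

(ii) *if $i\in W$ is essential, then $x_i(W)>0$, and hence $F_i(x(W))=0$.*

*Proof.* For $\varepsilon>0$ let

$$M=\varepsilon^LI+A\,\mathrm{diag}(\varepsilon^{L-1},\dots,\varepsilon,1)A^T.$$

With $x=x(W)$, put $\zeta^\varepsilon=\varepsilon^Lx$ and $u_t^\varepsilon=\varepsilon^{L-t}(A^Tx)_t$. Then $F(x)=a(u^\varepsilon)+\zeta^\varepsilon$. By (1.2), the pair $(\zeta^\varepsilon,u^\varepsilon)$ satisfies the optimality conditions for minimizing

$$\|\zeta\|^2+\sum_{t=1}^L\varepsilon^tu_t^2$$

over the polyhedron $\mathcal Q=\{(\zeta,u)\mid a_i(u)+\zeta_i\ge0,\ i\in W\}$.

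Let $u^*=u(W)$ and $\varepsilon\to0$. Comparison with $(0,u^*)$ gives $\zeta^\varepsilon\to0$. Suppose that $u_j^\varepsilon\to u_j^*$ for $j<t$. Consider the nonempty section of $\mathcal Q$ on which $\zeta=\zeta^\varepsilon$ and $u_j=u_j^\varepsilon$ for $j<t$. By Hoffman's error bound [13], the distance to a nonempty polyhedron is at most a constant, depending only on its matrix, times the constraint violation. So the section contains a point tending to $(0,u^*)$. Comparison with this point gives $\limsup|u_t^\varepsilon|\le|u_t^*|$.

For any limit point $\bar u_t$ of $u_t^\varepsilon$, the vector $(0,u_1^*,\dots,u_{t-1}^*,\bar u_t)$ lies in the corresponding projection of $\mathcal Q$, which is closed. The definition of $u^*$ gives $\bar u_t=u^*_t$. By induction, $u^\varepsilon\to u^*$, and (i) holds for small $\varepsilon$.

If $x_i(W)=0$, then $x(W\setminus\{i\})=x(W)$, so the two sets have the same $u^\varepsilon$. For essential $i$ this is impossible when $\varepsilon$ is small. This proves (ii).

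Finally, $x(W)$ has the form $x_S=-M_{SS}^{-1}q_S$, with zeros outside some $S\subset W$. By Cramer's rule, whether this vector solves (1.2) and satisfies (i) and (ii) depends only on the signs of integer polynomials in $\varepsilon$. Their degrees and coefficient lengths are polynomially bounded. A nonzero integer polynomial whose coefficients are at most $K$ in absolute value has no root in $(0,1/(K+1))$. Hence one $\varepsilon$ of polynomial length works for all $W$. Q.E.D.

We shall specify a system by an ordered list of variables $w_1,w_2,\dots$ and their *targets*. The target $\pi_t$ of $w_t$ is an integer affine function of the earlier variables, and $u_t=w_t-\pi_t$. This substitution is unimodular and preserves polynomial length. In the lexicographic solution, each variable in turn comes as close to its target as feasibility allows.

The next lemma lets us prescribe the first working set.

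**Lemma 3.2.** *Let $M$ be symmetric positive definite and $W^*\subset Z_n$. Put $b_i=-1$ on $W^*$ and $b_i=1$ elsewhere. Let $\beta$ exceed $\|q\|_\infty$ and all the numbers $\|x(W)\|_1$. Adjoin an index $0$ by setting*

$$\hat M=\begin{pmatrix}1&-b^T\\-b&M+bb^T\end{pmatrix},\qquad \hat q=\begin{pmatrix}-\beta\\ q+\beta b\end{pmatrix}.$$

*Then $\hat M$ is symmetric positive definite, and the new problem has $J_0=\{0\}\cup W^*$. Its subproblem on $\{0\}\cup W$ has the solution $(\beta+b^Tx(W),x(W))$, at which the new mapping equals $(0,F(x(W)))$.*

*Proof.* The quadratic form of $\hat M$ is

$$(x_0-b^Tx)^2+x^TMx. \tag{3.1}$$

The other assertions follow by substitution and the choice of $\beta$. Q.E.D.

By Cramer's rule, $\beta$ can be taken of polynomial length. We can also increase the order of an instance by appending independent components $F_i(x)=x_i-1$. These indices belong to every $J_k$.

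## 4. The Damped Newton Method

For $F(x)=Mx+q$, the method of [15] takes $p=x(J(x))-x$. It first tries the unit step, and accepts it if

$$\phi_r(x+p)-\phi_r(x)\le-\tfrac\sigma2p^TMp, \tag{4.1}$$

where $\sigma\in(0,1)$.

**Theorem 4.1.** *For every $d\ge1$ there is a symmetric positive definite linear complementarity problem of order $4d+3$, with rational data of polynomial length, on which the method of* [15] *started at $0$ needs at least $2^{d+1}$ iterations. This holds for all $\sigma\in(0,1)$ and all $r\ge1/2$, a range which includes every $r>1/(2\mu)$ for this problem. Algorithm 1 with $m=1$ also needs at least $2^{d+1}$ iterations.*

*Proof.* We build a binary counter of Klee–Minty type and split each of its constraints into a pair. The members of a pair are violated alternately, which delays the higher bits. The delaying device of [11] serves a similar purpose.

*The system.* Let $E=2^d$, $\Gamma=8E^2$ and $y_{d+1}=1$. The variables, in order, are

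$$y_d,\dots,y_1,\ s_1^+,s_1^-,\dots,s_d^+,s_d^-.$$

Each $y_i$ has target $0$. Both $s_i^+$ and $s_i^-$ have target $\pi_i$, where $\pi_1=1$ and $\pi_i=2(s_{i-1}^++s_{i-1}^-)$. Define

$$g_i^+=\Gamma(y_i-y_{i+1}),\qquad g_i^-=\Gamma(y_i+y_{i+1}-3),$$

$$\theta=\sum_{i=1}^d2^{i-1}(y_i-1),\qquad \omega=\sum_{i=1}^d(\pi_i-s_i^+-s_i^-).$$

The $4d+2$ constraints require the following functions to be nonnegative:

$$s_i^\pm,\qquad g_i^\pm-s_i^\pm,\qquad D_0=\omega-4E(E-\theta),\qquad D_1=\Gamma+2E-\omega-4E(E-\theta).$$

We identify constraints with these functions.

For $0\le t<E$, write $t=\sum_i 2^{i-1}b_i$ with binary digits $b_i$, and let $b_{d+1}=0$. At level $i$, call the sign $+$ *closed* if $b_i=b_{i+1}$, and call $-$ closed otherwise. Let $C_t$ consist of the two constraints with the closed sign at every level. Write $s_i,g_i$ for the quantities with the other, *open*, sign.

At $y_i=1+b_i$, the closed functions $g_i^\pm$ vanish and $g_i=\Gamma(2b_i-1)$. For $t<E-1$, let $\iota$ be the lowest level with $b_\iota=0$. Passing from $t$ to $t+1$ changes the closed sign only at level $\iota$.

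Define points $w(t,0)$ for $t<E$ and $w(t,1)$ for $t<E-1$. In both, $y_i=1+b_i$ and the closed variables $s_i^\pm$ are zero. In $w(t,0)$ put $s_i=2^{i-1}$. In $w(t,1)$ put

$$s_i=2^{i-1}\quad(i<\iota),\qquad s_i=-2^{i-\iota}\Gamma\quad(i\ge\iota).$$

At these two points $\omega$ equals $0$ and $\Gamma+2^{\iota-1}$, respectively. All constraint values are integers, and the sets of constraints with nonpositive value are

$$J(t,0)=C_t\cup\{g_i-s_i\mid b_i=0\}\cup\{D_0\},$$

$$J(t,1)=C_t\cup\{g_\iota-s_\iota\}\cup\{s_i\mid i\ge\iota\}\cup\{D_1\}.$$

The value zero occurs exactly on $C_t$ and, at $w(t,1)$, on $g_\iota-s_\iota$.

*The subproblems.* We claim that the lexicographic solution is $w(0,0)$ for $W=C_0$, is $w(t,1)$ for $W=J(t,0)$, and is $w(t+1,0)$ for $W=J(t,1)$.

The lists above show feasibility. In the third case, note that $W\supset C_{t+1}$. The only constraint $g_i^\pm-s_i^\pm$ in $W$ that is open for $t+1$ lies at level $\iota$, where the new bit is $1$, so it is satisfied.

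For optimality, suppose that $W\supset C_t$ and $y_{i+1}=1+b_{i+1}$. The closed pair forces $y_i\ge1+b_i$, and equality forces its variable $s_i^\pm$ to vanish. Every open variable of the proposed point is at its target, except $s_\iota$ in $w(t,1)$. That variable has a positive target and equals its upper bound $g_\iota=-\Gamma$. This proves the claim.

Every constraint with value zero is essential. If a member of the closed pair at level $i$ is deleted, lower $y_i$ slightly. Then adjust $y_{i-1},\dots,y_1$ and the variables $s_j^\pm$ slightly so that all remaining tight constraints stay tight. This is a feasible lexicographic improvement. If $g_\iota-s_\iota$ is deleted at $w(t,1)$, raise $s_\iota$ slightly.

By Lemma 3.1, the iteration $W\mapsto J(x(W))$ of the associated complementarity problem runs through

$$C_0,\ J(0,0),\ J(0,1),\ J(1,0),\ \dots,\ J(E-1,0).$$

Let $x^1,\dots,x^{2E-1}$ be the subproblem solutions along this run. None solves the full problem.

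*The line search.* At each of the points $w(t,0),w(t,1)$, exactly one of $D_0,D_1$ is negative. The successive violations are

$$4E(E-t),\qquad 4E(E-t)-2E+2^{\iota-1},\qquad 4E(E-t-1),\ \dots$$

These are strictly decreasing positive integers. By Lemma 3.1(i), the corresponding violations of $F$ decrease by at least $1/2$ per step.

Replace $M,q$ by $\Sigma M\Sigma,\Sigma q$, where the diagonal matrix $\Sigma$ equals $\Lambda$ at these two indices and $1$ elsewhere. This multiplies the two components of $F(x(W))$ by $\Lambda$. It changes neither the working sets nor the numbers $(p^k)^TMp^k$, where $p^k=x^{k+1}-x^k$. For large $\Lambda$ we therefore have

$$\|\min\{F(x^k),0\}\|^2-\|\min\{F(x^{k+1}),0\}\|^2\ge2(p^k)^TMp^k \tag{4.2}$$

for $1\le k\le 2E-2$.

Now apply Lemma 3.2 with $W^*=C_0$. By (3.1), both sides of (4.2) are unchanged. For the new step from $x^0=0$, the left side is $(2d+1)\beta^2+O(\beta)$ and the right side is $2\beta^2+O(1)$ as $\beta\to\infty$. So (4.2) also holds for $k=0$ when $\beta$ is large. Cramer's rule shows that $\Lambda$ and $\beta$ of polynomial length suffice.

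At a subproblem solution, the first term of (1.3) vanishes. Thus (4.2) implies (4.1) whenever $r\ge1/2$, and all these unit steps are accepted. Finally, $\hat M$ has a diagonal entry $1$, so $\mu\le1$. Q.E.D.

## 5. Lower Bounds for the Algorithms with Memory

We first construct a long sequence of index sets with the intersection property (2.1). We then realize it by a linear complementarity problem.

To obtain the base $m+1$ in the lower bound, one digit of a counter must store $m^{\Omega(1)}$ values on $O(m)$ indices. The next lemma provides this. It is a statement of Ruzsa–Szemerédi type (see [9, 10, 17]). Its proof combines two familiar devices: integer vectors of equal length, as in Behrend's construction used in [17], and coordinate functions on a hypercube (the long code, see [12]).

**Lemma 5.1.** *Let $\nu\ge2$ be a power of two, $R=\nu^{\nu/2}$ and $H=\nu^{3\nu}2^\nu$. There is a set $\Omega$ of $24H$ elements with subsets $X_0,\dots,X_{R-1}$ such that each $\Omega\setminus X_\alpha$ has a partition into 12-element sets $Y_{\alpha,0},\dots,Y_{\alpha,H-1}$ satisfying*

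$$Y_{\alpha,j}\cap X_{\alpha'}\ne\emptyset\qquad(\alpha'\ne\alpha). \tag{5.1}$$

*Proof.* Since $\nu!\ge R$, we can choose distinct permutations $v_0,\dots,v_{R-1}$ of the vector $(1,\dots,\nu)$. For $\alpha\ne\alpha'$,

$$0<v_\alpha^T(v_\alpha-v_{\alpha'})=\tfrac12\|v_\alpha-v_{\alpha'}\|^2<\nu^3. \tag{5.2}$$

For $\xi\in(\mathbb Z/\nu^3\mathbb Z)^\nu$ and $i=1,2,3$, let $\lambda_\alpha(\xi,i)$ be the $i$-th base-$\nu$ digit of $\xi^Tv_\alpha\bmod\nu^3$.

A *position* is a tuple $(\xi,\eta,i,\delta,\delta')$, where $\delta,\delta'\in\{0,1\}$ and $\eta\in(\mathbb Z/2\mathbb Z)^\nu$ has coordinates numbered $0,\dots,\nu-1$. There are $12H$ positions. Let the binary word $c_\alpha$ have the value $\eta_{\lambda_\alpha(\xi,i)}$ at this position.

Fix $\alpha$. For each $(\xi,\eta)$, form a *cell* from the twelve positions

$$\big(\xi+\delta v_\alpha,\ \eta+\delta'e_{\lambda_\alpha(\xi+\delta v_\alpha,i)},\ i,\ \delta,\ \delta'\big),$$

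where $e_\lambda$ denotes a unit vector. For fixed $(i,\delta,\delta')$, the first two entries depend bijectively on $(\xi,\eta)$. So the $H$ cells partition the positions.

Suppose that $c_{\alpha'}$ agrees with $c_\alpha$ on a cell. Changing $\delta'$ changes $c_\alpha$, hence also $c_{\alpha'}$. This forces $\lambda_{\alpha'}(\xi+\delta v_\alpha,i)=\lambda_\alpha(\xi+\delta v_\alpha,i)$ for all $i,\delta$. Therefore

$$(\xi+\delta v_\alpha)^T(v_\alpha-v_{\alpha'})\equiv0\pmod{\nu^3}\qquad(\delta=0,1).$$

Subtracting and using (5.2), we get $\alpha'=\alpha$.

Let $\Omega$ consist of all pairs (position, bit), and let $X_\alpha$ be the complement of the graph of $c_\alpha$. The graphs of $c_\alpha$ over its cells are the required sets $Y_{\alpha,j}$. Q.E.D.

Fix $d\ge1$ and a power of two $\ell\ge2^{10}$. Let $\nu$ be the largest power of two with $\nu^{5\nu}\le\ell$. Then $R$ and $H$ are powers of two, and

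$$RH\le\ell<(2\nu)^{10\nu}\le R^{40}. \tag{5.3}$$

A *block* consists of $\ell/H$ disjoint copies of $\Omega$. In a block, $X_\alpha$ denotes the union of its copies. For $0\le j<\ell$, $Y_{\alpha,j}$ denotes $Y_{\alpha,j\bmod H}$ in copy number $\lfloor j/H\rfloor$.

A *register* consists of $d$ blocks. For $a=\sum_{i=0}^{d-1}\alpha_iR^i$ with $0\le\alpha_i<R$, let $X(a)$ be the union of the sets $X_{\alpha_i}$, taken in block $i$. Define $Y(a,j)$ in the same way from the sets $Y_{\alpha_i,j}$. The $\ell$ sets $Y(a,j)$ have $12d$ elements each and partition the complement of $X(a)$. Each meets every $X(a')$ with $a'\ne a$.

Let $P$ consist of two registers, distinguished by superscripts $0,1$, and of further elements $p_j^c$ for $c\in\{0,1\}$, $0\le j<\ell$. Then $Q=|P|\le50d\ell$. Put $T=\ell(2R^d-1)$. The integers $0\le k<T$ are exactly the numbers

$$k=2\ell a+\ell c+j,\qquad a\ge0,\quad c\in\{0,1\},\quad a+c<R^d,\quad 0\le j<\ell.$$

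We call $j$ the *phase* of time $k$. The $\ell$ times with the same $(a,c)$ form an *epoch*. Define

$$\begin{aligned}
B_k&=X^0(a+c)\cup X^1(a)\cup\{p_0^c,\dots,p_{j-1}^c\},\\
A_k&=Y^0(a+c,j)\cup Y^1(a,j)\cup\{p_j^0,p_j^1\},\\
U_k&=Y^c(a,j)\cup\{p_j^c\}.
\end{aligned}$$

When $j=\ell-1$, enlarge $A_k$ by the whole of register $c$; we say that this register is *reloaded*. Put $I_k=A_k\cup B_k$.

**Lemma 5.2.** *For times in $\{0,\dots,T-1\}$, the following hold.*

(a) *$U_k\subset A_k\setminus B_k$ and $B_{k+1}\subset I_k$.*

(b) *$U_k\cap B_{k'}\ne\emptyset$ for $k'>k$.*

(c) *$U_k\cap I_{k'}=\emptyset$ for $k-\ell<k'<k$.*

(d) *The union of any $\ell-1$ consecutive sets $I_k$ misses at most $26d$ elements of $P$. The union of any two consecutive ones misses at least $52d$.*

*Proof.* Say that register $0$ holds $a+c$ and register $1$ holds $a$. The number in a register increases by one immediately after each reload, and changes at no other time. This gives (a).

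In the epoch of $k$, and in the preceding epoch if there is one, register $c$ holds $a$. In every later epoch it holds a larger number. So (b) follows from (5.1) if $k'$ lies in a later epoch, and from $p_j^c\in B_{k'}$ otherwise.

In (c), the time $k'$ lies either earlier in the same epoch or in the preceding epoch, and its phase differs from $j$. Register $c$ then holds $a$ and is not reloaded. Also $p_j^c\notin I_{k'}$. This proves (c).

Among $\ell-1$ consecutive times, just one phase is absent. A register that is reloaded at one of these times is covered completely. Any other register holds a constant number and has $12d$ uncovered elements. At most two elements $p_j^c$ are uncovered, and $24d+2\le 26d$. Finally, at two consecutive times some register is not reloaded, and it has $12d(\ell-2)\ge52d$ uncovered elements. Q.E.D.

The next lemma describes this long sequence with only $O(d\ell)$ arcs and gates.

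**Lemma 5.3.** (a) *There is an acyclic directed multigraph with at most $4d\ell$ arcs, each arc $e$ carrying an integer weight $k_e$ and a set $B^e\subset P$, whose source–sink paths correspond bijectively to $k=0,\dots,T-1$. Along the path of $k$, the weights sum to $k$, and the sets are disjoint with union $B_k$.*

(b) *There are $O(d\ell)$ gates*

$$o_t=\max\{0,L_t(\tau,o_1,\dots,o_{t-1})\}$$

*and functions $\chi_p$ $(p\in P)$ and $\kappa$ of $(\tau,o)$ with the following property. For $\tau=k\in\{0,\dots,T-1\}$, $\chi_p$ is the indicator of $p\in A_k$, and $\kappa=k\bmod2$. All of $L_t,\chi_p,\kappa$ are affine, with integer coefficients of length polynomial in $d\ell$.*

*Proof.* (a) The graph performs the addition $a+c$. Besides the source, it has nodes $(i,\delta)$, where $0\le i\le d$ and $\delta\in\{0,1\}$ is a carry.

For every $(c,j)$, join the source to $(0,c)$ by an arc of weight $\ell c+j$, carrying $\{p_0^c,\dots,p_{j-1}^c\}$. For $i<d$, each $\delta$ and each digit $\alpha$, join $(i,\delta)$ to $(i+1,\lfloor(\alpha+\delta)/R\rfloor)$ by an arc of weight $2\ell\alpha R^i$. This arc carries $X_{(\alpha+\delta)\bmod R}$ in block $i$ of register $0$, together with $X_\alpha$ in block $i$ of register $1$. Delete $(d,1)$ and take $(d,0)$ as the sink. There are at most $2\ell+2Rd\le4d\ell$ arcs.

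(b) For an integer $0\le\xi<2^{i+1}$, the binary digit of weight $2^i$ is

$$\max\{0,\xi-2^i+1\}-\max\{0,\xi-2^i\}.$$

Subtracting the digits successively, we obtain all $O(d\log\ell)$ bits of $k$ with two gates each. Since $\ell,R,H$ are powers of two, these are the bits of $a$, $c$, $\lfloor j/H\rfloor$ and $j\bmod H$.

Negation is affine, and a conjunction of any number of bits takes one gate. Hence $O(d\log\ell)$ more gates give the bits of $a+c$.

In each block, $RH\le\ell$ conjunctions give the indicators of all values of $(\alpha,j\bmod H)$, where $\alpha$ is the digit held in the block. The indicator that a given element of $\Omega$ lies in $Y_{\alpha,j\bmod H}$ is a sum of these. A bounded number of gates per element then tests the copy number and the reload condition. Each $p_j^c$ needs one conjunction. Q.E.D.

We now define the system. Write $s(B)=\sum_{p\in B}s_p$ and $K=QT$. The variables, in order, begin with:

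1. $\tau$, with target $-1$;
2. the gate variables $o_t$, with targets $0$;
3. $s_p$ for $p\in P$, with targets $1-K\chi_p$;
4. $\psi_v$ for the interior nodes of the graph, with targets $0$.

Put $\psi_{\rm source}=0$ and $\psi_{\rm sink}=Q\tau$. For each $p\in P$ there is a constraint $s_p\ge0$, whose index is $p$. We also want to enforce the *core inequalities*

$$o_t\ge L_t,\qquad \psi_{v'}\ge\psi_v+Qk_e+s(B^e)\quad\text{for each arc }e\text{ from }v\text{ to }v'. \tag{5.4}$$

By Lemma 5.3(a), the arc inequalities have a solution $\psi$ if and only if

$$Q\tau\ge Qk'+s(B_{k'})\qquad(0\le k'<T). \tag{5.5}$$

Indeed, necessity follows by summing along paths, and sufficiency by taking longest path lengths at the interior nodes.

The algorithms would delete a core inequality that stayed slack for long. To prevent this, we give each core inequality $\gamma\ge0$ a new variable $z_\gamma$ and replace it by the pair

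$$z_\gamma\ge0,\qquad \gamma-z_\gamma\ge0. \tag{5.6}$$

The variables $z_\gamma$ come last in the order, with targets $(2\kappa-1)\Delta$.

If a consistent working set contains all pairs (5.6), the values of $(\tau,o,s,\psi)$ in its lexicographic solution are those obtained with (5.4) in place of the pairs. They do not depend on $\Delta$. We choose $\Delta$ to be a positive integer exceeding every $\gamma$ at every such solution. By the vertex observation in Section 3, it can have polynomial length. The system has $O(d\ell)$ constraints.

Call $W$ *$k$-good* if it contains $B_k$ and all pairs (5.6), and is disjoint from $U_k$.

**Lemma 5.4.** *Let $F$ be given by Lemma 3.1 for this system, and let $W$ be $k$-good. Then $x(W)$ does not solve NCP(F), and*

$$J(x(W))\cap P=I_k.$$

*Moreover, $J(x(W))$ contains the first member of every pair* (5.6) *if $k$ is even, and the second member if $k$ is odd.*

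*Proof.* Take $\tau=k$, give the gates their values from Lemma 5.3(b), and put

$$s_p=\begin{cases}0,&p\in I_k\cap W,\\ 1-K,&p\in I_k\setminus W,\\ 1,&p\notin I_k.\end{cases} \tag{5.7}$$

We check (5.5). For $k'<k$ it follows from $s(B_{k'})\le Q$. For $k'=k$ it is an equality. For $k'>k$, the set $B_{k'}$ contains an element of $U_k\subset I_k\setminus W$, so

$$Qk'+s(B_{k'})\le Q(T-1)+Q-K=0\le Qk.$$

Thus these values extend to a feasible point, with all $z_\gamma=0$.

Since $B_k\subset W$, inequality (5.5) shows that every feasible point has $\tau\ge k$. It also shows that $\tau=k$ forces $s_p=0$ on $B_k$. Each gate variable above has the least absolute value its inequality allows. Each $s_p$ outside $B_k$ is at its target, unless its target is negative and $p\in W$, in which case it is zero. Hence the lexicographic solution has exactly these values of $\tau,o,s$.

Every $p\in I_k\cap W$ is essential. If $p\notin B_k$, then $W\setminus\{p\}$ is still $k$-good, and (5.7) shows that $s_p$ changes. If $p\in B_k$, put $s=-2K$ on $U_k\cup\{p\}$ and $s=0$ elsewhere. Then (5.5) holds with $\tau=k-1$, and the gate inequalities can be satisfied successively. So deleting $p$ brings $\tau$ closer to its target.

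If $k$ is even, $z_\gamma=0$, and deleting the first member of its pair allows it to reach its target $-\Delta$. If $k$ is odd, $z_\gamma=\gamma<\Delta$, and deleting the second member allows it to reach its target $\Delta$. These members are therefore essential.

The assertions about $J(x(W))$ now follow from Lemma 3.1 and (5.7). The same lemma gives $F_p(x(W))<0$ on the nonempty set $U_k$. Q.E.D.

Let $N_1(n,m)$ and $N_2(n,h)$ be the largest numbers of iterations of Algorithms 1 and 2 over all linear complementarity problems of order $n$ with a symmetric positive definite matrix.

**Theorem 5.5.** *There are absolute constants $c_0,C>0$ such that*

$$(m+1)^{c_0n/m}\le N_1(n,m)\le(m+1)^{Cn/m}\qquad(1\le m\le n/C), \tag{5.8}$$

$$(n/h)^{c_0h}\le N_2(n,h)\le(n/h)^{Ch}\qquad(26\le h\le n/C). \tag{5.9}$$

*The lower bounds hold on instances with rational data of length polynomial in $n$, and for every way of breaking ties in Algorithm 2.*

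*Proof.* The upper bounds follow from Theorem 2.1. For $m=1$, the lower bound follows from Theorem 4.1 by padding, as described at the end of Section 3.

For the other cases, take the problem of Lemma 5.4. Apply Lemma 3.2 with $W^*$ consisting of $B_0$ and all pairs (5.6). The resulting order is at most $C_1d\ell$, with $C_1$ absolute. Pad it to any order $n\ge C_1d\ell$. The adjoined indices belong to every $J_k$, and we ignore them in the definition of a good set.

We claim that $W_{k+1}$ is $k$-good for all $0\le k<T$ in each of two cases:

- Algorithm 1 with $2\le m<\ell$;
- Algorithm 2 with $26d\le h\le52d$.

For $k=0$, we have $W_1=J_0$, and the claim follows from Lemma 5.2(a). Let $k\ge1$ and assume the claim for all earlier times. Lemma 5.4 gives

$$J_0\cap P=B_0\subset I_0,\qquad J_i\cap P=I_{i-1}\quad(1\le i\le k). \tag{5.10}$$

It also shows that $J_k\cup J_{k-1}$ contains every index outside $P$. By Lemma 5.2(a), $J_k$ contains $B_k$. It therefore suffices to prove

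$$J_k\cup J_{k-1}\subset W_{k+1},\qquad U_k\cap W_{k+1}=\emptyset. \tag{5.11}$$

For Algorithm 1, this follows from $2\le m<\ell$, (5.10) and Lemma 5.2(c).

For Algorithm 2, Lemma 5.2(d) gives $|J_k\cup J_{k-1}|\le n-h$. Since $J_{k-1}\subset W_k$, the deletions stop before reaching this union. This proves the inclusion in (5.11), and also gives $|W_{k+1}|\le n-h$.

If $k<\ell$, no element of $U_k$ has yet been used, by Lemma 5.2(c), so none lies in $W_{k+1}$. If $k\ge\ell$, let $O$ be the set of indices outside $J_{k-\ell+2}\cup\dots\cup J_k$. By Lemma 5.2(c) and (d),

$$U_k\subset O,\qquad |O|\le26d\le h.$$

Step 2′ preserves the property that no index outside the working set was used more recently than an index inside it. If $O$ met $W_{k+1}$, it would thus also contain all indices outside $W_{k+1}$, of which there are at least $h$. This contradicts $|O|\le h$ and proves the claim.

By Lemma 5.4 and (5.3), the number of iterations in both cases is at least

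$$T\ge R^d>\ell^{d/40}.$$

For Algorithm 1 with $m\ge2$, take the least power of two $\ell\ge\max\{m+1,2^{10}\}$, so that $\ell\le512m$. Put $d=\lfloor n/(C_1\ell)\rfloor$. If $n\ge512C_1m$, then $d\ge1$ and $d\ge n/(1024C_1m)$. This proves (5.8).

For Algorithm 2, put $d=\lfloor h/26\rfloor$, so that $26d\le h\le52d$. Take the largest power of two $\ell$ with $C_1d\ell\le n$. If $n/h$ exceeds a suitable constant, then

$$\ell\ge\frac{n}{C_1h}\ge\max\big\{2^{10},(n/h)^{1/2}\big\}.$$

This proves (5.9). Q.E.D.

**Corollary 5.6.** *For a memory $m=m(n)\ge1$, the number $N_1(n,m)$ is bounded by a polynomial in $n$ if and only if $m=\Omega(n)$.*

*Proof.* Sufficiency follows from Theorem 2.1. Suppose that $m/n\to0$ along a subsequence. The ratio $(n/m)\log(m+1)/\log n$ is at least $n/(2m)$ when $m\ge\sqrt n$, and at least $\sqrt n\log2/\log n$ otherwise. It therefore tends to infinity along the subsequence, and (5.8) applies. Q.E.D.

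**Remark 1.** The lower bound in (5.8) holds, with the same proof, for every deterministic or randomized rule satisfying

$$J_k\cup J_{k-1}\subset W_{k+1}\subset J_k\cup\dots\cup J_{k-m+1},\qquad m\ge2.$$

We have not optimized the constants. The matrices are very ill-conditioned, so the results do not exclude good bounds in terms of the condition number.

**Remark 2.** Without Assumption (A), unit steps can cycle. Take

$$M=\begin{pmatrix}2&3&0\\0&2&3\\3&0&2\end{pmatrix},\qquad q=-(2,2,2)^T.$$

The mapping is strongly monotone, but $x\mapsto x(J(x))$ permutes the three unit vectors cyclically.

**Remark 3.** A rule that counts violations can avoid these lower bounds. Let $F$ be continuous and strongly monotone, and let its solution $x^*$ have $s\ge1$ positive components. Every subproblem solution $x\ne x^*$ satisfies $F(x)^Tx^*<0$, so it violates an index in the support of $x^*$. This is the observation behind Clarkson's algorithms [3]. Suppose that an index is kept for $2^i$ iterations after its $i$-th violation. In $N$ iterations it is then violated at most $1+\log_2N$ times. Hence $N\le s(1+\log_2N)$, which gives $N=O(s\log(s+1))$. This argument gives no bound on the dimension of the subproblems.

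## References

[1] E. Bach, Y. Disser, S. Huiberts, N. Mosis, An unconditional lower bound for the active-set method in almost-linear programming, arXiv:2507.16648.

[2] B.E. Boser, I.M. Guyon, V.N. Vapnik, A training algorithm for optimal margin classifiers, *Proc. COLT*, 1992, 144–152.

[3] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM*, **42** (1995), 488–499.

[4] J.A. De Loera, J. Haddock, L. Rademacher, The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential, *SIAM J. Comput.*, **49** (2020), 138–169.

[5] Y. Disser, N. Mosis, Wolfe's minimum-norm-point method generalizes the simplex method, arXiv:2611.12680.

[6] J.-P. Dussault, M. Frappier, J.Ch. Gilbert, A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem, *EURO J. Comput. Optim.*, **7** (2019), 359–380.

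[7] Y. Fathi, Computational complexity of LCPs associated with positive definite symmetric matrices, *Mathematical Programming*, **17** (1979), 335–344.

[8] P.F. Felzenszwalb, R.B. Girshick, D. McAllester, D. Ramanan, Object detection with discriminatively trained part-based models, *IEEE Trans. Pattern Anal. Mach. Intell.*, **32** (2010), 1627–1645.

[9] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky, Monotonicity testing over general poset domains, *Proc. STOC*, 2002, 474–483.

[10] J. Fox, H. Huang, B. Sudakov, On graphs decomposable into induced matchings of linear sizes, *Bull. London Math. Soc.*, **49** (2017), 45–57.

[11] O. Friedmann, An exponential lower bound for the latest deterministic strategy iteration algorithms, *Logical Methods in Computer Science*, **7**:3 (2011).

[12] J. Håstad, Some optimal inapproximability results, *J. ACM*, **48** (2001), 798–859.

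[13] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, **49** (1952), 263–265.

[14] V. Klee, G.J. Minty, How good is the simplex algorithm?, In: *Inequalities III*, Academic Press, 1972, 159–175.

[15] D.-H. Li, J.-P. Zeng, A penalty technique for nonlinear complementarity problems, *J. Comput. Math.*, **16** (1998), 40–50.

[16] L. Marshall, P. Shah, S.S. Dey, Accelerating column generation in highly degenerate integer programming problems with template pricing, arXiv:2604.12070.

[17] I.Z. Ruzsa, E. Szemerédi, Triple systems with no six points carrying three triangles, In: *Combinatorics (Keszthely, 1976)*, North-Holland, 1978, 939–945.

[18] I. Schurr, T. Szabó, Jumping doesn't help in abstract cubes, *Proc. IPCO*, 2005, 225–235.

[19] Z. Tuza, Inequalities for two set systems with prescribed intersections, *Graphs and Combinatorics*, **3** (1987), 75–80.

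[20] S.A. Vavasis, Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming*, **74** (1996), 79–120.
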